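# Optimal Communication-Efficient Approximate Gradient Coding Is Uncomputable: A Sharp Threshold at Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed training, a parameter server (PS) collects partial gradients from workers, some of which straggle. A communication-efficient approximate gradient code lets each worker send a fraction $1/m$ of a gradient, and the PS estimates the full gradient from whatever arrives. For a given assignment of data to workers, the limit of exact recovery is known in closed form. For the approximation error, only upper and lower bounds are available. We prove that no general method can make these bounds meet, and we determine how much can be guaranteed.

For large $m$, a code built from random signs attains, on every assignment, an expected error given by the Marchenko–Pastur law. We show that it is undecidable whether an assignment admits a code of explicitly smaller error, or whether no linear code improves on that level by more than an arbitrarily small constant. When the replication factor is $m$ and workers straggle with probability $q$, the two error levels are $q$ and about $\sqrt q$. Hence no algorithm approximates the optimal error within any constant factor, for random or for worst-case stragglers. Moreover, the number of blocks into which a good code must cut the gradient has no computable bound. The proof converts codes with least-squares decoding into strategies for entangled two-player games.

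## I. Introduction

Training a large model on a cluster amounts to repeatedly computing a sum of partial gradients held by different workers. Two things slow this down: some workers respond late or not at all, and the vectors to be sent are very long. Gradient coding [2] deals with the first problem by placing each data subset on $\gamma$ workers. Its approximate variant [3] accepts an inexact sum in return for tolerating many more stragglers. Its communication-efficient variant [4] spends part of the redundancy on shortening each message by a factor $m$.

Munim and Ramamoorthy [1] combined the two variants. They treat the assignment as given, design encodings for several structured families, and prove upper and lower bounds on the least-squares error. The question behind their work is the following. *For a given assignment, what is the smallest achievable error, and which code attains it?*

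For exact recovery the corresponding question has a short answer: $s$ stragglers can be tolerated if and only if $s+m\le\gamma$ [4], [5]. In this work we show that the approximate question has no algorithmic answer.

Let $\gamma=\beta m$ for an integer $\beta\ge1$. Let each worker straggle independently with probability $q\in(0,1)$, and put $\lambda=q/(1-q)$. Our results involve two levels of normalized error,

$$
\varepsilon_0=\frac{q}{q+\beta(1-q)},\qquad
\varepsilon_{\rm MP}=\text{the positive root of }\ \varphi(z):=z^2+(\beta-1+\lambda)z-\lambda. \tag{1}
$$

Since $\varphi(\varepsilon_0)=\varepsilon_0^2-\varepsilon_0<0$, we have $\varepsilon_0<\varepsilon_{\rm MP}$. For $\beta=1$, we have $\varepsilon_0=q$, and $\varepsilon_{\rm MP}\sim\sqrt q$ as $q\to0$. At $q=0.01$ these two levels are $0.01$ and about $0.096$.

From any Turing machine $\mathsf T$ we compute a regular assignment $\mathbf A_{\mathsf T}$ whose optimal error reveals whether $\mathsf T$ halts. Table I lists the resulting bounds.

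**Table I. Summary of the constructions and the lower bound.** Here $m$ is a power of six, and $o(1)$ refers to $m\to\infty$.

| Construction or result | Scope | Gradient blocks | Expected error |
|---|---|---|---|
| Random signs with local correction | Every assignment | $m$ | $\le\varepsilon_{\rm MP}+o(1)$ |
| Quantum coloring code | $\mathbf A_{\mathsf T}$, $\mathsf T$ halts | Finite, with no computable bound | $\le\varepsilon_0$ |
| Lower bound for all linear codes | $\mathbf A_{\mathsf T}$, $\mathsf T$ does not halt | Any number | $\ge\varepsilon_{\rm MP}-o(1)$ |

Section II reviews earlier work and summarizes our contributions. Section III gives the model, and Section IV defines the assignments. Sections V and VI contain the two constructions. Section VII proves the lower bound. Section VIII derives the main theorem and its consequences, and Section IX concludes.

## II. Background, Related Work and Summary of Contributions

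The data is divided into $k$ subsets with partial gradients $\mathbf g_1,\dots,\mathbf g_k\in\mathbb R^d$, and the PS wants their sum. There are $n$ workers. An assignment matrix $\mathbf A\in\{0,1\}^{k\times n}$ has $\mathbf A(i,j)=1$ when worker $j$ holds subset $i$. All our assignments are regular: each row has $\gamma$ ones and each column has $\delta$ ones.

**Exact gradient coding:** The sum must be recovered from any $n-s$ workers. This is possible with $\gamma=s+1$ [2].

**Approximate gradient coding:** The PS forms the linear combination of the received messages whose coefficients are closest to those of the true sum [3].

**Communication-efficient gradient coding:** Each message has length $d/m$. Exact recovery then requires $\gamma\ge s+m$ [4].

### A. Discussion of Related Work

Jahani-Nezhad and Maddah-Ali [5] showed that $\gamma\ge s+m$ suffices for exact recovery on every assignment. Their code cuts the gradient into $m$ blocks, so finer cutting does not improve this threshold.

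For $m=1$, approximate codes have been built from expanders [3], [8], sparse random graphs [6] and block designs [7]. Charles, Papailiopoulos and Ellenberg [6] proved that finding the worst straggler set for a *given code* is NP-hard. Our question concerns the best code.

For $m>1$, the work of [1] gives a construction from random diagonal matrices and a second one from null-space constraints. The latter amounts to asking for $m$ vectors that are orthogonal on the support of every row of $\mathbf A$. This local orthogonality condition was the starting point for our reduction. Quantized messages in heterogeneous clusters are studied in [9].

Solvability of network coding problems is undecidable, both for vector linear codes [10] and in general [11]. The closest result in spirit that we know of is the uncomputability of Gaussian network capacity [12]. It also passes from nonlocal games to orthogonality constraints among subspaces, and it includes an approximation bound. We treat a different problem and obtain a gap whose upper end is matched by a construction.

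Our source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ [13], in the 3-coloring form of Culf and Mastel [14]. We combine it with results of Vidick [15] and of Dinur, Steurer and Vidick [16]. Our assignments adapt Feige's reduction for covering problems [17], and the use of color symmetry follows [18]. Leave-one-out resolvent identities are standard in random matrix theory [19], [20]. The equation for $\varepsilon_{\rm MP}$ is familiar from linear multiuser detection [21].

### B. Main contributions

Our main result is Theorem 4. For every $\eta>0$ and every sufficiently large power $m$ of six, no algorithm distinguishes assignments with optimal error at most $\varepsilon_0$ from those with optimal error at least $\varepsilon_{\rm MP}-\eta$. The threshold is sharp, because every assignment admits expected error at most $\varepsilon_{\rm MP}+\eta$. This has three consequences.

1. The optimal error cannot be approximated within any constant factor, whatever the running time.
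2. No design algorithm can guarantee an improvement over locally corrected random signs, even on assignments that admit error $\varepsilon_0$.
3. Cutting the gradient into $m$ blocks can be suboptimal by an arbitrarily large factor. The same holds for any computable number of blocks.

Theorem 5 shows that the optimal error is already uncomputable at $m=\gamma=6$.

The lower bound has two main ingredients, both independent of the number of blocks. Theorem 2 shows that, on our assignments, adapting the decoder to the straggler set gains almost nothing. Lemma 2 is a one-sided Marchenko–Pastur inequality that needs no isotropy assumption. It shows that whenever a sum of independent matrices beats the Marchenko–Pastur error, its resolvent supplies a quantum measurement correlated with the summands.

## III. Problem Formulation

We use the model of [1], with the number of blocks left free. Fix an integer $\ell\ge1$, called the *subpacketization*, and let $h=m\ell$. Cut $\mathbf g_i$ into $h$ blocks, padding with zeros if needed, and use them as the columns of $\mathbf Z_i\in\mathbb R^{(d/h)\times h}$.

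A *code* $\mathbf B$ consists of matrices $\mathbf B_{ij}\in\mathbb R^{h\times\ell}$ with $\mathbf B_{ij}=\mathbf 0$ whenever $\mathbf A(i,j)=0$. Worker $j$ sends $\sum_i\mathbf Z_i\mathbf B_{ij}$, which has $d/m$ entries. Given the set $\mathcal F$ of non-stragglers, the PS chooses matrices $\mathbf R_j\in\mathbb R^{\ell\times h}$ and computes

$$
\sum_{i=1}^k\mathbf Z_i\mathbf\Phi_i,\qquad \mathbf\Phi_i=\sum_{j\in\mathcal F}\mathbf B_{ij}\mathbf R_j .
$$

**Table II. Summary of the main notation.**

| Symbol | Description |
|---|---|
| $n,\ k,\ s$ | Numbers of workers, data subsets and stragglers |
| $m,\ \gamma=\beta m$ | Communication reduction factor and replication factor |
| $q,\ p=1-q,\ \lambda=q/p$ | Straggling probability, its complement, and the odds |
| $\ell,\ h=m\ell$ | Subpacketization and number of gradient blocks |
| $\tau(\mathbf X)$ | Trace of $\mathbf X$ divided by its dimension |
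| $\lVert\mathbf X\rVert_\tau$ | Normalized Frobenius norm, $\tau(\mathbf X\mathbf X^*)^{1/2}$ |
| $\lVert\mathbf X\rVert_*$, $\lVert\mathbf X\rVert_2$ | Average and largest singular value of $\mathbf X$ |
| $f(\mathbf S)$ | $\lambda\,\tau((\lambda\mathbf I+\mathbf S)^{-1})$, for $\mathbf S\succeq\mathbf 0$ |

**Definition 1.** The normalized approximation error is

$$
\mathrm{err}_{\mathcal F}(\mathbf B)=\min_{(\mathbf R_j)_{j\in\mathcal F}}\ \frac1k\sum_{i=1}^k\|\mathbf\Phi_i-\mathbf I\|_\tau^2 .
$$

The *expected error* is $\mathbb E_{\mathcal F}[\mathrm{err}_{\mathcal F}(\mathbf B)]$, where each worker lies in $\mathcal F$ independently with probability $p$. Let $\mathrm{Opt}(\mathbf A,\ell)$ be its infimum over codes of subpacketization $\ell$, and let $\mathrm{Opt}(\mathbf A)=\inf_\ell\mathrm{Opt}(\mathbf A,\ell)$.

The error lies in $[0,1]$ and does not increase when $\mathcal F$ grows. For $\ell=1$ it is the error of [1, Definition 1] divided by $mk$. For $\ell=d/m$ the model contains every linear encoder and decoder. Thus $\mathrm{Opt}(\mathbf A)$ is the limit of linear schemes for long gradients.

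**Remark 1.** Suppose $\gamma=m$. If $t$ workers of subset $i$ survive, then $\mathbf\Phi_i$ has rank at most $t\ell$. The Eckart–Young argument of [1, Theorem 2] gives $\|\mathbf\Phi_i-\mathbf I\|_\tau^2\ge1-t/m$. Averaging over $i$ gives $\mathrm{err}_{\mathcal F}\ge s/n$. Hence $\mathrm{Opt}(\mathbf A)\ge q=\varepsilon_0$ for every such assignment.

Throughout, "projection" means orthogonal projection.

## IV. Structured Assignment Matrices

### A. Templates and Their Blow-Ups

**Definition 2** [*Template and blow-up*]. A template is a distribution $\nu$, with rational probabilities, on the $\gamma$-element subsets $e$ of a finite set $\mathcal X$ of *types*. We assume that $\mu_x:=\mathbb P(x\in e)>0$ for every $x$.

Let $g$ be a positive integer such that every $g\mu_x$ is an integer, and create $g\mu_x$ workers of type $x$. Draw a set of $\gamma$ workers by drawing $e\sim\nu$ and then, independently, a uniform worker of each type in $e$. Let $k$ be a common denominator of the resulting probabilities. The blow-up $\mathbf A(\nu,g)$ has $k$ data subsets, whose worker sets occur in exactly these proportions.

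The blow-up has $n=g\gamma$ workers, and each worker holds a fraction $1/g$ of the subsets. It is therefore regular. We attach to the template the number

$$
\Lambda_\ell(\nu)=\min_{(\mathbf P_x)}\ \mathbb E_{e\sim\nu}\,f\Big(\sum_{x\in e}\mathbf P_x\Big), \tag{2}
$$

where each $\mathbf P_x$ ranges over the real $h\times h$ projections of rank $\ell$.

### B. Coloring Games

A *sub-measurement* is a family of positive semidefinite matrices whose sum is at most $\mathbf I$. It is a *measurement* if the sum equals $\mathbf I$, and it is *projective* if its members are projections.

**Definition 3** [*Edge–vertex game*]. Let $\Gamma$ be a simple graph with positive rational probabilities on its edges. A referee draws an edge $w$ and a uniform endpoint $u$ of $w$. The first player receives $w$ and answers with one of the six proper 3-colorings $a$ of its endpoints. The second player receives $u$ and answers with a color $b$. They win if $b=\pi_{wu}(a)$, the color that $a$ gives to $u$.

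In the game $\Gamma^r$, the referee draws $r$ independent question pairs, and the players must win in every coordinate. We keep the letters $w,u,a,b$ for the $r$-tuples. Then $a$ takes $6^r$ values, $b$ takes $3^r$ values, and $\pi_{wu}$ is $2^r$-to-one.

For any family of matrices $\{\mathbf E^w_a\}$, write

$$
\mathbf E^{w,u}_b=\sum_{a:\,\pi_{wu}(a)=b}\mathbf E^w_a .
$$

The *entangled value* $\omega(\Gamma^r)$ is the supremum of $\mathbb E_{w,u}\sum_b\langle\psi,(\mathbf E^{w,u}_b\otimes\mathbf Q^u_b)\psi\rangle$. The supremum is over finite-dimensional measurements $\{\mathbf E^w_a\}_a$, $\{\mathbf Q^u_b\}_b$ and unit vectors $\psi$.

Sub-measurements can be completed to measurements without lowering this expression. Taking $\psi$ maximally entangled and transposing $\mathbf Q^u_b$, we see that any sub-measurements on a common space satisfy

$$
\mathbb E_{w,u}\sum_b\tau(\mathbf E^{w,u}_b\mathbf Q^u_b)\le\omega(\Gamma^r). \tag{3}
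$$

A *synchronous strategy* consists of projective measurements on a common finite-dimensional complex space. Its winning probability is the left side of (3). It is *perfect* if this probability is one, or equivalently if $\mathbf E^{w,u}_b=\mathbf Q^u_b$ for all $b$ and all possible question pairs.

The following proposition collects the results that we import. Appendix A states them individually and gives the derivation.

**Proposition 1** (from [14], [15], [16]). There are constants $\omega_r<1$ with $\omega_r\to0$, and an algorithm mapping each Turing machine $\mathsf T$ to a weighted graph $\Gamma$, with the following properties.

- If $\mathsf T$ halts, then the game $\Gamma^1$ has a perfect synchronous strategy.
- If $\mathsf T$ does not halt, then $\omega(\Gamma^r)\le\omega_r$ for all $r\ge1$.

### C. The Template of a Game

Let $m=6^r$. The template $\nu_{\Gamma,r,\beta}$ is defined as follows.

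*Types:* The types are the triples $(t,w,a)$. Here $t\in[\beta]$ is a *layer*, $w$ is a question to the first player in $\Gamma^r$, and $a$ is an answer to it.

*Random set:* Independently for each layer $t$, draw a question $u_t$ for the second player. Then, independently for each of the $3^r$ answers $b$, draw $w_{t,b}$ from the law of $w$ given $u=u_t$. Put

$$
e=\bigcup_{t,b}\big\{(t,w_{t,b},a):\ \pi_{w_{t,b}u_t}(a)=b\big\}. \tag{4}
$$

*Size:* The sets in this union are disjoint, because $u_t$, $w$ and $a$ determine $b$. Each has $2^r$ elements. Thus $e$ contains $m$ types from each layer, and $|e|=\beta m=\gamma$.

## V. Construction Based on Projections with Local Correction

The first construction is the usual linear minimum mean-square error filter, applied separately to each data subset. Its residual will also serve as a test function in the lower bound.

**Lemma 1.** Let $\mathbf P_1,\dots,\mathbf P_\gamma$ be projections with sum $\mathbf S$, and let $\mathbf G=(\lambda\mathbf I+\mathbf S)^{-1}$. For independent Bernoulli$(p)$ variables $\xi_j$, define

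$$
\mathbf W=\mathbf I-\frac1p\,\mathbf G\sum_j\xi_j\mathbf P_j .
$$

Then

$$
\mathbb E\,\tau(\mathbf W)=\mathbb E\|\mathbf W\|_\tau^2=f(\mathbf S),\qquad
\mathbb E[\xi_j\mathbf W]=q\,\mathbf G(\mathbf I-\mathbf P_j),\qquad
\|\mathbf W\|_2\le1+\frac\gamma q. \tag{5}
$$

Consequently, suppose that each worker $j$ of an assignment is given a real rank-$\ell$ projection $\mathbf P_j$, and let $\mathbf S_i=\sum_j\mathbf A(i,j)\mathbf P_j$. Then some code of subpacketization $\ell$ has expected error at most $\frac1k\sum_if(\mathbf S_i)$.

*Proof.* Since $\mathbf I=\mathbf G(\lambda\mathbf I+\mathbf S)$,

$$
\mathbf W=\lambda\mathbf G-\frac1p\,\mathbf G\sum_j(\xi_j-p)\mathbf P_j .
$$

The variables $\xi_j-p$ are uncorrelated, with mean zero and variance $pq$. This gives the formulas for $\mathbb E\,\tau(\mathbf W)$ and $\mathbb E[\xi_j\mathbf W]$. It also gives

$$
\mathbb E\|\mathbf W\|_\tau^2=\lambda^2\tau(\mathbf G^2)+\lambda\,\tau(\mathbf G\mathbf S\mathbf G)=\lambda\,\tau(\mathbf G).
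$$

The norm bound follows from $\|\mathbf G\|_2\le1/\lambda$ and $p\lambda=q$.

For the last statement, write $\mathbf P_j=\mathbf U_j\mathbf U_j^T$ with $\mathbf U_j\in\mathbb R^{h\times\ell}$, and set

$$
\mathbf B_{ij}=\frac{\mathbf A(i,j)}p\,(\lambda\mathbf I+\mathbf S_i)^{-1}\mathbf U_j. \tag{6}
$$

With $\mathbf R_j=\mathbf U_j^T$, the matrix $\mathbf I-\mathbf\Phi_i$ is the matrix $\mathbf W$ formed from the workers of subset $i$. ∎

**Corollary 1.** Fix $\beta$, $q$ and $\eta>0$. For all sufficiently large $m$, every assignment with $\gamma=\beta m$ satisfies $\mathrm{Opt}(\mathbf A,1)\le\varepsilon_{\rm MP}+\eta$.

*Proof.* Take $\ell=1$, and choose the $\mathbf U_j$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Each $\mathbf S_i$ is distributed as $\frac1m\mathbf X\mathbf X^T$, where $\mathbf X$ is an $m\times\beta m$ matrix of independent signs. This law does not depend on $\mathbf A$.

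By the Marchenko–Pastur theorem [19], [20], the bounded variable $\tau((\lambda\mathbf I+\mathbf S_i)^{-1})$ converges in probability to the positive solution $\theta$ of $\theta=(\lambda+\beta/(1+\theta))^{-1}$. This equation is equivalent to $\varphi(\lambda\theta)=0$. Hence $\mathbb Ef(\mathbf S_i)\to\varepsilon_{\rm MP}$, and Lemma 1 applies to a choice of signs that is no worse than average. ∎

**Remark 2.** The vectors $\sqrt m\,\mathbf U_j$ collect the entries of the random diagonal matrices of [1] with $\epsilon=0$. The code (6) is that construction with an additional $m\times m$ correction for each data subset.

## VI. Construction Based on Quantum Colorings

In the second construction, each worker adds its partial gradients and projects the sum onto a subspace taken from a perfect strategy. The code is an ordinary real linear code, and the workers use no entanglement.

**Theorem 1.** Suppose that $\Gamma^1$ has a perfect synchronous strategy. Then every blow-up of $\nu_{\Gamma,r,\beta}$ has a code with expected error at most $\varepsilon_0$. The same code satisfies

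$$
\mathrm{err}_{\mathcal F}(\mathbf B)\le\frac{s}{s+\beta(n-s)} \tag{7}
$$

for every $s$ and every $\mathcal F$ of size $n-s$. In particular, recovery is exact when no worker straggles.

*Proof.* We first put the strategy in a convenient form. Regarding $\mathbb C^D$ as $\mathbb R^{2D}$ makes all its projections real. Next, take the direct sum of the six strategies obtained by permuting the three colors. The result is still perfect. Color permutations act simply transitively on the six proper colorings of an edge, so now $\tau(\mathbf E^w_a)=1/6$ for all $w$ and $a$. The $r$-fold tensor power is a real perfect strategy for $\Gamma^r$ with $\tau(\mathbf E^w_a)=1/m$.

Take the tensor product of $\beta$ copies of its space, and let $h$ be the dimension. Let $\mathbf P_{(t,w,a)}$ act as $\mathbf E^w_a$ on the $t$-th copy and as the identity on the others. It has rank $\ell=h/m$. For any $e$ in (4) and any layer $t$,

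$$
\sum_b\mathbf E_b^{w_{t,b},u_t}=\sum_b\mathbf Q^{u_t}_b=\mathbf I .
$$

So the $m$ projections of $e$ in layer $t$ sum to $\mathbf I$, and are therefore mutually orthogonal.

Give each worker the projection of its type. Then $\mathbf S_i=\beta\mathbf I$ for every $i$, and Lemma 1 gives expected error at most $\lambda/(\lambda+\beta)=\varepsilon_0$. Up to a common scalar, the code (6) is $\mathbf B_{ij}=\mathbf A(i,j)\mathbf U_j$. We use this normalization below.

Fix $\mathcal F$ and decode with $\mathbf R_j=\kappa\mathbf U_j^T$. Then $\mathbf\Phi_i=\kappa\sum_t\mathbf X_t$, where $\mathbf X_t$ is the sum of the projections of the surviving workers of subset $i$ in layer $t$. Each $\mathbf X_t$ is a projection.

Let $p_t$ be the fraction of the $gm$ workers in layer $t$ that survive. For uniform $i$, we have $\mathbb E\,\tau(\mathbf X_t)=p_t$. Distinct layers are sampled independently and act on distinct tensor factors. Hence $\mathbb E\,\tau(\mathbf X_t\mathbf X_{t'})=p_tp_{t'}$ for $t\ne t'$.

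Put $\bar p=(n-s)/n$. Then $\sum_tp_t=\beta\bar p$, and $\sum_{t\ne t'}p_tp_{t'}\le\beta(\beta-1)\bar p^2$ by the Cauchy–Schwarz inequality. Therefore

$$
\mathrm{err}_{\mathcal F}(\mathbf B)\le1-2\kappa\beta\bar p+\kappa^2\beta\bar p\,\big(1+(\beta-1)\bar p\big).
$$

The choice $\kappa=1/(1+(\beta-1)\bar p)$ gives (7). ∎

The final calculation is a matrix analogue of the one for resolvable designs in [7].

## VII. Lower Bound

### A. From Least-Squares Decoding to Projections

A general code need not come from projections. Its coefficients may be arbitrarily large, and its decoder may depend on the entire straggler set. The next theorem shows that this freedom is of little use on a large blow-up.

**Theorem 2.** Let $\nu$ be a template with $N$ types, and let $\mu=\min_x\mu_x$. For every admissible $g$ and every $\ell$,

$$
\Lambda_\ell(\nu)-\frac{C_\nu}{\sqrt g}\ \le\ \mathrm{Opt}(\mathbf A(\nu,g),\ell)\ \le\ \Lambda_\ell(\nu),
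$$

where

$$
C_\nu=\frac{8\sqrt\beta}{\mu}\Big(1+\frac\gamma q\Big)(N+1)\Big(\frac2{\sqrt{pq}}\Big)^N .
$$

*Proof.* The upper bound is Lemma 1. For the lower bound, fix a code and optimal decoders $\mathbf R_j(\mathcal F)$, with $\mathbf R_j(\mathcal F)=\mathbf 0$ for $j\notin\mathcal F$.

Keep these decoders fixed. Among subsets with the same worker set, give each one the encoding matrices of the subset that minimizes $\mathbb E_{\mathcal F}\|\mathbf\Phi_i-\mathbf I\|_\tau^2$. This does not increase the error.

Let $J=(J_x)_{x\in\mathcal X}$ consist of one independent uniform worker of each type. Let $e\sim\nu$, $J$ and $\mathcal F$ be independent. The set $\{J_x:x\in e\}$ is distributed as the worker set of a uniform data subset. The decoded matrix of that subset has the form

$$
\mathbf\Phi=\sum_{x\in e}\mathbf B_x(e,J)\,\mathbf R_{J_x}(\mathcal F).
$$

It suffices to bound $\mathcal E:=\mathbb E\|\mathbf I-\mathbf\Phi\|_\tau^2$ from below. Since $\mathcal E\le1$, we have $\mathbb E\|\mathbf\Phi\|_\tau^2\le4$.

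Let $\xi_x$ be the indicator of $J_x\in\mathcal F$. Given $(e,J)$, the $\xi_x$ are independent Bernoulli$(p)$ variables. Define

$$
\bar{\mathbf R}_x(\xi)=\mathbb E[\mathbf R_{J_x}(\mathcal F)\mid J,\xi],\qquad
\bar{\mathbf\Phi}(\xi)=\mathbb E[\mathbf\Phi\mid e,J,\xi]=\sum_{x\in e}\mathbf B_x(e,J)\bar{\mathbf R}_x(\xi).
$$

Expand $\bar{\mathbf\Phi}=\sum_{T\subseteq\mathcal X}\hat{\mathbf\Phi}_T\,\chi_T$ in the orthonormal basis $\chi_T(\xi)=\prod_{x\in T}(\xi_x-p)/\sqrt{pq}$. The coefficients are $\hat{\mathbf\Phi}_T=\mathbb E[\chi_T\mathbf\Phi\mid e,J]$.

*Step 1: coefficients with $|T|\ge2$ are small.* Consider the Hilbert space of $\mathbb R^h$-valued functions of $\mathcal F$, with inner product $\mathbb E_{\mathcal F}\langle\cdot,\cdot\rangle$. Let $\mathcal V$ be the span of the rows of all the functions $\mathbf R_j(\cdot)$, and let $\Pi_{\mathcal V}$ be the projection onto it. Then $\dim\mathcal V\le n\ell$. For every $(e,J)$, the rows $\phi_1,\dots,\phi_h$ of $\mathbf\Phi$ lie in $\mathcal V$.

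Fix $T$ with $|T|\ge2$. For $c\in[h]$, let $\psi_{J,c}$ be $\chi_T$ times the $c$-th standard basis vector, regarded as a function of $\mathcal F$. It depends on $J$ only through $J_T=(J_x)_{x\in T}$. As $(J_T,c)$ varies, these functions are orthonormal. The tuple $J_T$ is uniform on at least $(g\mu)^2$ values, so Bessel's inequality gives

$$
\mathbb E_J\sum_c\|\Pi_{\mathcal V}\psi_{J,c}\|^2\le\frac{n\ell}{(g\mu)^2}.
$$

The $(c',c)$ entry of $\hat{\mathbf\Phi}_T$ is $\langle\phi_{c'},\Pi_{\mathcal V}\psi_{J,c}\rangle$. The nuclear norm of a product is at most the product of the Frobenius norms, so

$$
h\|\hat{\mathbf\Phi}_T\|_*\le\Big(\sum_{c'}\|\phi_{c'}\|^2\Big)^{1/2}\Big(\sum_c\|\Pi_{\mathcal V}\psi_{J,c}\|^2\Big)^{1/2}.
$$

The first sum has expectation at most $4h$, and $n\ell=g\beta h$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|\hat{\mathbf\Phi}_T\|_*\le\frac{2\sqrt\beta}{\mu\sqrt g}.
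$$

Put $\Theta=\max_\xi\|\sum_{|T|\ge2}\hat{\mathbf\Phi}_T\chi_T(\xi)\|_*$. Since $|\chi_T|\le(pq)^{-N/2}$,

$$
\mathbb E\,\Theta\le\Big(\frac2{\sqrt{pq}}\Big)^N\frac{2\sqrt\beta}{\mu\sqrt g}. \tag{8}
$$

*Step 2: extracting projections.* Let $1_x$ be the pattern $\xi$ whose only nonzero entry is at $x$, and let $\mathbf K_x=\bar{\mathbf\Phi}(1_x)$. The matrix $\bar{\mathbf R}_x(\xi)$ vanishes when $\xi_x=0$. Therefore $\bar{\mathbf\Phi}(0)=\mathbf 0$, and

$$
\mathbf K_x=\mathbf B_x(e,J)\bar{\mathbf R}_x(1_x)\ \text{ for }x\in e,\qquad \mathbf K_x=\mathbf 0\ \text{ for }x\notin e.
$$

The expression $F(\xi)-F(0)-\sum_x\xi_x(F(1_x)-F(0))$ vanishes for every affine function $F$. Applied to $\bar{\mathbf\Phi}$, it therefore involves only the terms with $|T|\ge2$. This gives

$$
\Big\|\bar{\mathbf\Phi}(\xi)-\sum_{x\in e}\xi_x\mathbf K_x\Big\|_*\le(2N+2)\,\Theta. \tag{9}
$$

Choose a rank-$\ell$ projection $\mathbf P_x$ whose range contains the $\ell$ rows of $\bar{\mathbf R}_x(1_x)$. It depends on $J$ but not on $e$, and $\mathbf K_x\mathbf P_x=\mathbf K_x$.

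*Step 3: testing against the residual.* Form $\mathbf S$, $\mathbf G$ and $\mathbf W$ as in Lemma 1 from $(\mathbf P_x,\xi_x)_{x\in e}$. By (5), for $x\in e$,

$$
\mathbb E_\xi\,\tau(\xi_x\mathbf W\mathbf K_x^T)=q\,\tau\big(\mathbf G(\mathbf I-\mathbf P_x)\mathbf K_x^T\big)=0 .
$$

The matrix $\mathbf W$ is a function of $(e,J,\xi)$. Combining the last identity with (9) and the norm bound in (5),

$$
|\mathbb E\,\tau(\mathbf W\mathbf\Phi^T)|=|\mathbb E\,\tau(\mathbf W\bar{\mathbf\Phi}^T)|\le\Big(1+\frac\gamma q\Big)(2N+2)\,\mathbb E\,\Theta .
$$

Expanding $\|\mathbf I-\mathbf\Phi-\mathbf W\|_\tau^2\ge0$ and using (5) again,

$$
\mathcal E\ \ge\ 2\,\mathbb E\,\tau\big(\mathbf W(\mathbf I-\mathbf\Phi)^T\big)-\mathbb E\|\mathbf W\|_\tau^2\ =\ \mathbb Ef(\mathbf S)-2\,\mathbb E\,\tau(\mathbf W\mathbf\Phi^T).
$$

For each $J$, we have $\mathbb E_ef(\mathbf S)\ge\Lambda_\ell(\nu)$ by (2). The claim now follows from (8). ∎

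The following small example shows that subpacketization already matters for $m=2$.

**Example 1.** Let $m=\gamma=2$, and let $\nu$ be uniform on the six pairs from four types. If two $\ell$-dimensional subspaces of $\mathbb R^{2\ell}$ have principal angles $\theta$, the sum of their projections has eigenvalues $1\pm\cos\theta$. So the objective in (2) is the average of $q/(1-p^2\cos^2\theta)$ over all pairs and angles.

The inequality $\tau((\sum_x\mathbf P_x)^2)\ge4$ forces the average of $\cos^2\theta$ to be at least $1/3$. By strict convexity, $\Lambda_\ell\ge q/(1-p^2/3)$, with equality exactly when all angles can be made to satisfy $\cos^2\theta=1/3$.

No four lines in $\mathbb R^2$ have this property. The four complex lines in $\mathbb C^2=\mathbb R^4$ spanned by $(1,0)$ and $(1,\sqrt2\,\zeta)$, where $\zeta^3=1$, do have it. Hence $\Lambda_2<\Lambda_1$. By Theorem 2, on a large blow-up a code with four blocks beats every code with two.

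### B. A One-Sided Marchenko–Pastur Inequality

**Lemma 2.** Let $\mathbf Y_1,\dots,\mathbf Y_K$ be independent random real positive semidefinite $h\times h$ matrices, each taking finitely many values. Suppose that $\mathbf Y_i\preceq C\mathbf I$ and $\operatorname{rank}\mathbf Y_i\le\rho$, where $K\rho=\beta h$. Suppose also that $\sum_i\mathbb E\,\tau(\mathbf Y_i)\le\beta$. Then there is a deterministic sub-measurement $\{\mathbf N_i\}$ such that

$$
\mathbb E f\Big(\sum_i\mathbf Y_i\Big)\ \ge\ \varepsilon_{\rm MP}-\frac{\lambda+C}{\lambda^2}\sum_i\mathbb E\,\tau(\mathbf Y_i\mathbf N_i).
$$

*Proof.* Write $\mathbf Y_i=\mathbf V_i\mathbf V_i^T$ with $\mathbf V_i\in\mathbb R^{h\times\rho}$, and put

$$
\mathbf S=\sum_i\mathbf Y_i,\quad \mathbf G=(\lambda\mathbf I+\mathbf S)^{-1},\quad \mathbf G_i=(\lambda\mathbf I+\mathbf S-\mathbf Y_i)^{-1},\quad \mathbf H_i=\mathbf V_i^T\mathbf G_i\mathbf V_i .
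$$

The resolvent identity $\mathbf G_i-\mathbf G=\mathbf G_i\mathbf Y_i\mathbf G=\mathbf G\mathbf Y_i\mathbf G_i$ gives

$$
\mathbf V_i^T\mathbf G=(\mathbf I+\mathbf H_i)^{-1}\mathbf V_i^T\mathbf G_i,\qquad
\mathbf G_i-\mathbf G=\mathbf G\mathbf V_i(\mathbf I+\mathbf H_i)\mathbf V_i^T\mathbf G. \tag{10}
$$

*The sub-measurement.* Let $\alpha=1+C/\lambda$. Since $\|\mathbf H_i\|_2\le C/\lambda$, the second identity in (10) gives

$$
\sum_i(\mathbf G_i-\mathbf G)\preceq\alpha\,\mathbf G\mathbf S\mathbf G\preceq\alpha\,\mathbf G .
$$

Let $\bar{\mathbf G}=\mathbb E\mathbf G$ and $\mathbf M=\bar{\mathbf G}^{-1/2}$. Then the matrices

$$
\mathbf N_i=\alpha^{-1}\,\mathbf M\,\mathbb E[\mathbf G_i-\mathbf G]\,\mathbf M
$$

form a sub-measurement. Set

$$
z=\mathbb Ef(\mathbf S)=\lambda\tau(\bar{\mathbf G}),\qquad y=1-z=\mathbb E\,\tau(\mathbf S\mathbf G),\qquad \zeta=\alpha\sum_i\mathbb E\,\tau(\mathbf Y_i\mathbf N_i).
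$$

We must show that $z\ge\varepsilon_{\rm MP}-\zeta/\lambda$. We have $z>0$, and we may assume $y>0$ because $\varepsilon_{\rm MP}<1$.

*A trace identity.* Using $\mathbf S\mathbf G=\mathbf I-\lambda\mathbf G$ and the first identity in (10),

$$
\operatorname{tr}\big((\mathbf I-\lambda\bar{\mathbf G})\mathbf M\big)
=\mathbb E\sum_i\operatorname{tr}\Big[\big((\mathbf I+\mathbf H_i)^{-1}\mathbf V_i^T\mathbf G_i^{1/2}\big)\big(\mathbf G_i^{1/2}\mathbf M\mathbf V_i\big)\Big]. \tag{11}
$$

The function $t\mapsto t^{-1/2}-\lambda t^{1/2}$ is convex on $(0,\infty)$. By Jensen's inequality over the eigenvalues of $\bar{\mathbf G}$, the left side of (11) is at least $hy\sqrt{\lambda/z}$. We bound the right side by the Cauchy–Schwarz inequality.

*The first factor.* Put $\mathbf L_i=\mathbf V_i^T\mathbf G\mathbf V_i=\mathbf H_i(\mathbf I+\mathbf H_i)^{-1}$. The squared Frobenius norm of the first factor is

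$$
\operatorname{tr}\big(\mathbf H_i(\mathbf I+\mathbf H_i)^{-2}\big)=\operatorname{tr}(\mathbf L_i-\mathbf L_i^2).
$$

The $\mathbf L_i$ have $\beta h$ eigenvalues in total, and $\mathbb E\sum_i\operatorname{tr}\mathbf L_i=hy$. So $\mathbb E\sum_i\operatorname{tr}\mathbf L_i^2\ge hy^2/\beta$, and

$$
\mathbb E\sum_i\operatorname{tr}(\mathbf L_i-\mathbf L_i^2)\le hy\,(1-y/\beta).
$$

*The second factor.* The matrices $\mathbf Y_i$ and $\mathbf G_i$ are independent, and $\mathbf M(\mathbb E\mathbf G_i)\mathbf M=\mathbf I+\alpha\mathbf N_i$. Therefore

$$
\mathbb E\sum_i\|\mathbf G_i^{1/2}\mathbf M\mathbf V_i\|_F^2=\sum_i\mathbb E\operatorname{tr}\big(\mathbf Y_i(\mathbf I+\alpha\mathbf N_i)\big)\le h(\beta+\zeta).
$$

*Conclusion.* The three estimates give $\lambda y^2/z\le y(1-y/\beta)(\beta+\zeta)$. Multiplying by $z/y$ and using $z(1-y/\beta)\le1$,

$$
\lambda(1-z)\le z(\beta-1+z)+\zeta .
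$$

This says that $\varphi(z)\ge-\zeta$. Since $\varphi'\ge\lambda$ on $[0,1]$ and $\varphi(\varepsilon_{\rm MP})=0$, we obtain $z\ge\varepsilon_{\rm MP}-\zeta/\lambda$. ∎

### C. From Projections to Entangled Strategies

We now use the matrices $\mathbf N_i$ of Lemma 2 as the second player's strategy. The first player's strategy comes from the workers' projections.

**Theorem 3.** Let $\omega=\omega(\Gamma^r)$. For every $\ell$,

$$
\Lambda_\ell(\nu_{\Gamma,r,\beta})\ \ge\ \varepsilon_{\rm MP}-\beta\Big(1+\frac{4(1+\lambda)}{\lambda^2}\Big)\,\omega^{1/5}.
$$

*Proof.* Fix rank-$\ell$ projections $\mathbf P_{(t,w,a)}$. For $e$ as in (4), write

$$
\mathbf S=\sum_{x\in e}\mathbf P_x=\sum_{t,b}\mathbf Y_{t,b},\qquad \mathbf Y_{t,b}=\sum_{a:\,\pi_{w_{t,b}u_t}(a)=b}\mathbf P_{(t,w_{t,b},a)} .
$$

Given $\mathbf u=(u_1,\dots,u_\beta)$, the $\beta3^r$ matrices $\mathbf Y_{t,b}$ are independent. Each has rank at most $2^r\ell$, and $\beta3^r\cdot2^r\ell=\beta h$. Also $\tau(\mathbf S)=\beta$.

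*Truncation.* Let $C=\omega^{-1/5}\ge1$. For a positive semidefinite matrix $\mathbf Y$, let $\tilde{\mathbf Y}$ be obtained by replacing its eigenvalues above $C$ by zero. Let $\tilde{\mathbf S}=\sum_{t,b}\tilde{\mathbf Y}_{t,b}$.

Since $\operatorname{tr}\mathbf S=\beta h$, the matrix $\mathbf S-\tilde{\mathbf S}$ has rank at most $\beta h/C$. The matrix $\lambda(\lambda\mathbf I+\tilde{\mathbf S})^{-1}-\lambda(\lambda\mathbf I+\mathbf S)^{-1}$ has the same rank, and its norm is at most one. Hence $f(\mathbf S)\ge f(\tilde{\mathbf S})-\beta/C$.

Apply Lemma 2 to the $\tilde{\mathbf Y}_{t,b}$, conditionally on $\mathbf u$. We obtain a sub-measurement $\{\mathbf N_{t,b}\}_{t,b}$ that depends only on $\mathbf u$, such that

$$
\mathbb Ef(\mathbf S)\ge\varepsilon_{\rm MP}-\frac\beta C-\frac{\lambda+C}{\lambda^2}\sum_t\mathbb E\sum_b\tau(\tilde{\mathbf Y}_{t,b}\mathbf N_{t,b}). \tag{12}
$$

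*The second player.* Fix $t$, and write $\mathbf P^w_a=\mathbf P_{(t,w,a)}$. The matrices $\mathbf Q^u_b=\mathbb E[\mathbf N_{t,b}\mid u_t=u]$ form a sub-measurement for each $u$. Each summand in (12) involves only one of the questions $w_{t,b}$, whose law given $\mathbf u$ depends only on $u_t$. Thus

$$
\mathbb E\sum_b\tau(\tilde{\mathbf Y}_{t,b}\mathbf N_{t,b})=\mathbb E_{w,u}\sum_b\tau(\tilde{\mathbf P}^{w,u}_b\mathbf Q^u_b). \tag{13}
$$

*The first player.* The matrix $\mathbf T_w=\sum_a\mathbf P^w_a$ satisfies $\tau(\mathbf T_w)=1$. Let $C'=\sqrt{C/\omega}$. Let $\mathbf\Pi_w$ project onto the eigenspaces of $\mathbf T_w$ with eigenvalues above $C'$, and let $\mathbf\Pi_w^\perp=\mathbf I-\mathbf\Pi_w$. Then $\tau(\mathbf\Pi_w)\le1/C'$, and the matrices

$$
\mathbf E^w_a=\mathbf\Pi_w^\perp\mathbf P^w_a\mathbf\Pi_w^\perp/C'
$$

form a sub-measurement for each $w$.

For any $\mathbf Y\succeq\mathbf 0$ and any projection $\mathbf\Pi$, we have $\mathbf Y\preceq2\mathbf\Pi\mathbf Y\mathbf\Pi+2\mathbf\Pi^\perp\mathbf Y\mathbf\Pi^\perp$. Indeed, the difference is $(\mathbf\Pi-\mathbf\Pi^\perp)\mathbf Y(\mathbf\Pi-\mathbf\Pi^\perp)$. The matrix $\tilde{\mathbf P}^{w,u}_b$ is at most $C\mathbf I$ and at most $\mathbf P^{w,u}_b$, so

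$$
\tilde{\mathbf P}^{w,u}_b\preceq2C\,\mathbf\Pi_w+2C'\,\mathbf E^{w,u}_b .
$$

By (3) and $\sum_b\mathbf Q^u_b\preceq\mathbf I$, the quantity (13) is at most

$$
2C/C'+2C'\omega=4\sqrt{C\omega}.
$$

Finally, $1/C=\omega^{1/5}$ and $(\lambda+C)\sqrt{C\omega}\le(1+\lambda)C^{3/2}\omega^{1/2}=(1+\lambda)\omega^{1/5}$. Substituting in (12) proves the theorem. ∎

## VIII. Uncomputability of the Optimal Error

### A. The Sharp Threshold

**Theorem 4.** Fix an integer $\beta\ge1$ and rationals $q\in(0,1)$ and $\eta>0$. For every sufficiently large $r$, with $m=6^r$ and $\gamma=\beta m$, there is an algorithm that maps each Turing machine $\mathsf T$ to a regular assignment $\mathbf A_{\mathsf T}$ of replication factor $\gamma$, with the following properties.

1. If $\mathsf T$ halts, some code for $\mathbf A_{\mathsf T}$ has expected error at most $\varepsilon_0$. The same code satisfies (7), so its error is at most $\varepsilon_0$ for every set of at most $qn$ stragglers.
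2. If $\mathsf T$ does not halt, every code for $\mathbf A_{\mathsf T}$, of any subpacketization, has expected error at least $\varepsilon_{\rm MP}-\eta$. Every code also has error at least $\varepsilon_{\rm MP}-\eta$ for some set of $\lfloor qn\rfloor$ stragglers.

Moreover, every assignment of replication factor $\gamma$ satisfies $\mathrm{Opt}(\mathbf A,1)\le\varepsilon_{\rm MP}+\eta$.

*Proof.* The last statement is Corollary 1.

By continuity, choose a rational $q'\in(0,q)$ with $\varepsilon_{\rm MP}(q')\ge\varepsilon_{\rm MP}(q)-\eta/4$. Since $\omega_r\to0$, for large $r$ the loss in Theorem 3 at straggling probability $q'$ is at most $\eta/4$ whenever $\omega\le\omega_r$.

Given $\mathsf T$, compute the graph $\Gamma$ of Proposition 1 and the template $\nu=\nu_{\Gamma,r,\beta}$. Then compute an admissible $g$ such that

$$
\frac{C_\nu}{\sqrt g}\le\frac\eta4,\qquad \frac1{4g\gamma(q-q')^2}\le\frac\eta4,
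$$

with $C_\nu$ evaluated at $q'$. Output $\mathbf A_{\mathsf T}=\mathbf A(\nu,g)$.

If $\mathsf T$ halts, Theorem 1 gives part 1.

Suppose that $\mathsf T$ does not halt. By Theorems 2 and 3, every code has expected error at least $\varepsilon_{\rm MP}(q)-3\eta/4$ at straggling probability $q'$. By monotonicity in $\mathcal F$, the same bound holds at probability $q$.

At probability $q'$, Chebyshev's inequality shows that more than $qn$ workers straggle with probability at most $\eta/4$. Since the error is at most one, some set of at most $\lfloor qn\rfloor$ stragglers causes error at least $\varepsilon_{\rm MP}(q)-\eta$. Enlarging this set to size $\lfloor qn\rfloor$ does not reduce the error. ∎

**Remark 3.** For $\gamma=m$, Remark 1 and Theorem 4 place the optimal error of every assignment in $[q,\ \varepsilon_{\rm MP}+\eta]$. In this case no algorithm can tell the best possible assignments from those within $2\eta$ of the worst possible.

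**Corollary 2.** For every $K\ge1$, there are $q$ and $m=\gamma$ for which no algorithm computes, from each assignment $\mathbf A$, a rational number between $\mathrm{Opt}(\mathbf A)$ and $K\,\mathrm{Opt}(\mathbf A)$. The same holds for the optimal worst-case error with $\lfloor qn\rfloor$ stragglers.

*Proof.* We may assume that $K$ is an integer. Take $\beta=1$. Since $\varepsilon_{\rm MP}\sim\sqrt q$, we can choose $q$ and $\eta$ with $\varepsilon_{\rm MP}-\eta>Kq$. The output on $\mathbf A_{\mathsf T}$ would then be at most $Kq$ exactly when $\mathsf T$ halts. ∎

**Corollary 3.** Take parameters as in Theorem 4, with $\eta<\varepsilon_{\rm MP}-\varepsilon_0$.

1. For every computable function $F$, there is an assignment with $\mathrm{Opt}(\mathbf A)\le\varepsilon_0$ such that $\mathrm{Opt}(\mathbf A,\ell)\ge\varepsilon_{\rm MP}-\eta$ for all $\ell\le F(n,k)$.
2. For every algorithm that outputs a code for each assignment, there is an assignment with $\mathrm{Opt}(\mathbf A)\le\varepsilon_0$ on which the output has expected error at least $\varepsilon_{\rm MP}-\eta$.
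3. For every sound, effectively axiomatized proof system, there is an assignment with $\mathrm{Opt}(\mathbf A)\ge\varepsilon_{\rm MP}-\eta$ for which the system cannot prove that $\mathrm{Opt}(\mathbf A)>\varepsilon_0$.

*Proof.* For fixed $\mathbf A$ and $\ell$, the statement $\mathrm{Opt}(\mathbf A,\ell)<\varepsilon_{\rm MP}-\eta$ asserts that a polynomial inequality has a real solution. The unknowns are the entries of the code and of the finitely many decoders, and the coefficients are algebraic. By Tarski's theorem, the statement is decidable. If part 1 failed, testing it on $\mathbf A_{\mathsf T}$ for all $\ell\le F(n,k)$ would decide halting.

For part 2, apply part 1 with $F(n,k)$ equal to the largest subpacketization that the algorithm outputs on a $k\times n$ assignment.

If part 3 failed, searching for proofs of $\mathrm{Opt}(\mathbf A_{\mathsf T})>\varepsilon_0$ would enumerate exactly the non-halting machines, which is impossible. ∎

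### B. Small Parameters

The sharp gap requires a large constant $m$. Uncomputability itself does not, as the next theorem shows. Its proof is in Appendix B.

**Theorem 5.** Let $m=\gamma=6$. For every rational $q\in(0,1)$, there is $c>0$ such that no algorithm distinguishes regular assignments with $\mathrm{Opt}(\mathbf A)=q$ from those with $\mathrm{Opt}(\mathbf A)\ge q+c$.

## IX. Conclusions and Future Work

For a given assignment, exact communication-efficient gradient coding is governed by one inequality, while the optimal approximation error is not computable even within a constant factor. Random signs with a local correction attain the best guarantee available to any general design procedure, in the sense of Corollary 3. Better guarantees must use the structure of particular assignments, such as the algebraic families of [1].

Our results concern linear codes, and the assignments in the reduction are very large. Undecidability also requires unbounded subpacketization, since for fixed $\ell$ the problem is decidable.

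Three questions remain open. Is the gap between $\varepsilon_0$ and $\varepsilon_{\rm MP}$ NP-hard when $\ell=1$? Is the optimal error computable when $m=2$? Does the sharp threshold persist when the number $\delta$ of subsets per worker is bounded?

## Appendix A. Proof of Proposition 1

We use three known results.

**(A) Entangled 3-coloring** [14, Theorem 4.14, in the constraint–variable form]. There are a constant $c_0>0$ and a computable map $\mathsf T\mapsto\Gamma$ with the following properties. If $\mathsf T$ halts, then $\Gamma^1$ has a perfect synchronous strategy. Otherwise, every synchronous strategy wins with probability at most $1-c_0$. The instances in [14] are presented succinctly, and writing them out in full is a computable operation.

**(B) Rounding to synchronous strategies** [15, Theorem 3.1]. There are universal constants $C_1>0$ and $c_1\in(0,1]$ with the following property. Let $\boldsymbol\sigma\succeq\mathbf 0$ satisfy $\|\boldsymbol\sigma\|_F=1$. There is a random nonzero projection $\mathbf\Pi$, whose law depends only on $\boldsymbol\sigma$, with $\mathbb E[\mathbf\Pi/\operatorname{tr}\mathbf\Pi]=\boldsymbol\sigma^2$. For every projective measurement $\{\mathbf E_a\}$, there are projective measurements $\{\mathbf E_a(\mathbf\Pi)\}$ on the range of $\mathbf\Pi$ such that

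$$
\mathbb E_{\mathbf\Pi}\sum_a\frac{\|(\mathbf E_a-\mathbf E_a(\mathbf\Pi))\mathbf\Pi\|_F^2}{\operatorname{tr}\mathbf\Pi}\le C_1\Big(\sum_a\|[\mathbf E_a,\boldsymbol\sigma]\|_F^2\Big)^{c_1}.
$$

The sum of squared commutator norms equals $2(1-\sum_a\operatorname{tr}(\mathbf E_a\boldsymbol\sigma\mathbf E_a\boldsymbol\sigma))$, which is twice the synchronicity defect used in [15].

**(C) Parallel repetition** [16, Theorem 1]. There are universal constants $C_2,c_2>0$ with the following property. Consider a game of entangled value $\omega$ in which one player's answer determines the only acceptable answer of the other. Its $r$-fold repetition has entangled value at most $(1-C_2(1-\omega)^{c_2})^{r/2}$.

*Proof of Proposition 1.* By (A) and (C), it suffices to show that $\omega(\Gamma^1)$ is bounded away from one, uniformly over non-halting $\mathsf T$.

Consider a strategy that wins with probability $1-\zeta$. By Naimark dilation, we may assume that its measurements are projective. Make the two local dimensions equal, pass to Schmidt bases, and transpose the second player's matrices. The winning probability becomes $\mathbb E\sum_b\operatorname{tr}(\mathbf E^{w,u}_b\boldsymbol\sigma\mathbf Q^u_b\boldsymbol\sigma)$, where $\boldsymbol\sigma$ is diagonal and nonnegative, and $\|\boldsymbol\sigma\|_F=1$. Hence the matrices $\mathbf X^{w,u}_b=\mathbf E^{w,u}_b\boldsymbol\sigma-\boldsymbol\sigma\mathbf Q^u_b$ satisfy

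$$
\mathbb E\sum_b\|\mathbf X^{w,u}_b\|_F^2=2\zeta .
$$

Drop the indices for a moment. The $(i,j)$ entry of $\mathbf X+\mathbf X^*$ is $(\sigma_i+\sigma_j)(\mathbf E-\mathbf Q)_{ij}$. It follows that

$$
\|(\mathbf E-\mathbf Q)\boldsymbol\sigma\|_F\le2\|\mathbf X\|_F,\qquad
\|[\mathbf E,\boldsymbol\sigma]\|_F\le3\|\mathbf X\|_F,\qquad
\|[\mathbf Q,\boldsymbol\sigma]\|_F\le3\|\mathbf X\|_F .
$$

If $w$ has endpoints $u$ and $u'$, each $\mathbf E^w_a$ is a product $\mathbf E^{w,u}_b\mathbf E^{w,u'}_{b'}$. So

$$
\|[\mathbf E^w_a,\boldsymbol\sigma]\|_F\le3\|\mathbf X^{w,u}_b\|_F+3\|\mathbf X^{w,u'}_{b'}\|_F .
$$

Thus, for both players, the sum of squared commutator norms in (B) has average $O(\zeta)$, with an absolute implied constant.

Apply (B) to all the measurements, with the same $\mathbf\Pi$. Note that

$$
\mathbb E_{\mathbf\Pi}\frac{\|(\mathbf E-\mathbf Q)\mathbf\Pi\|_F^2}{\operatorname{tr}\mathbf\Pi}=\|(\mathbf E-\mathbf Q)\boldsymbol\sigma\|_F^2 .
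$$

The triangle inequality and Jensen's inequality now give

$$
\mathbb E_{\mathbf\Pi}\,\mathbb E_{w,u}\sum_b\frac{\|\mathbf E^{w,u}_b(\mathbf\Pi)-\mathbf Q^u_b(\mathbf\Pi)\|_F^2}{\operatorname{tr}\mathbf\Pi}=O(\zeta^{c_1}).
$$

For fixed $\mathbf\Pi$, the inner expectation is twice the losing probability of a synchronous strategy. By (A), it is at least $2c_0$. Hence $\zeta$ is at least a positive absolute constant. ∎

## Appendix B. Proof of Theorem 5

Use the template $\nu=\nu_{\Gamma,1,1}$, with $\Gamma$ from Proposition 1. If $\mathsf T$ halts, Theorem 1 and Remark 1 give $\mathrm{Opt}=q$ for every blow-up.

Suppose that $\mathsf T$ does not halt. Fix rank-$\ell$ projections $\mathbf P^w_a$. Let $\mathbf S=\sum_{x\in e}\mathbf P_x$ and $\zeta^2=\mathbb E\|\mathbf S-\mathbf I\|_\tau^2$. The eigenvalues of $\mathbf S$ lie in $[0,6]$ and have mean one. The identity

$$
\frac\lambda{\lambda+z}=q-\frac{\lambda(z-1)}{(1+\lambda)^2}+\frac{\lambda(z-1)^2}{(1+\lambda)^2(\lambda+z)}
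$$

therefore gives

$$
\mathbb Ef(\mathbf S)\ge q+\frac{\lambda\,\zeta^2}{(1+\lambda)^2(\lambda+6)}. \tag{14}
$$

It remains to bound $\zeta$ from below. Let $\bar{\mathbf P}^u_b=\mathbb E[\mathbf P^{w,u}_b\mid u]$. By conditional independence in (4),

$$
\zeta^2=\mathbb E\Big\|\sum_b\bar{\mathbf P}^u_b-\mathbf I\Big\|_\tau^2+\sum_b\mathbb E\|\mathbf P^{w,u}_b-\bar{\mathbf P}^u_b\|_\tau^2 .
$$

Let $\mathbf T_w=\sum_a\mathbf P^w_a$. Then $\mathbf T_w-\mathbf I$ is the sum of the four matrices appearing on the right, so $\mathbb E\|\mathbf T_w-\mathbf I\|_\tau^2\le4\zeta^2$.

Obtain $\mathbf M_w$ by applying the function $z\mapsto\max(z,1)^{-1/2}$ to $\mathbf T_w$. Then $\|\mathbf M_w\|_2\le1$ and $\|\mathbf M_w-\mathbf I\|_\tau\le\frac12\|\mathbf T_w-\mathbf I\|_\tau$. Define the sub-measurements

$$
\mathbf E^w_a=\mathbf M_w\mathbf P^w_a\mathbf M_w,\qquad \mathbf Q^u_b=\mathbb E[\mathbf E^{w,u}_b\mid u].
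$$

Since $\|\mathbf P^{w,u}_b\|_2\le2$, we have $\|\mathbf E^{w,u}_b-\mathbf P^{w,u}_b\|_\tau\le2\|\mathbf T_w-\mathbf I\|_\tau$. By Jensen's inequality,

$$
\mathbb E\sum_b\|\mathbf Q^u_b-\bar{\mathbf P}^u_b\|_\tau^2\le48\,\zeta^2 .
$$

Each $\mathbf P^{w,u}_b$ is a sum of projections, so $\sum_b\|\mathbf P^{w,u}_b\|_\tau^2\ge\sum_b\tau(\mathbf P^{w,u}_b)=1$. For our sub-measurements, the left side of (3) equals $\mathbb E\sum_b\|\mathbf Q^u_b\|_\tau^2$. The triangle inequality gives

$$
\sqrt{\omega_1}\ \ge\ \Big(\mathbb E\sum_b\|\mathbf Q^u_b\|_\tau^2\Big)^{1/2}\ \ge\ 1-\zeta-\sqrt{48}\,\zeta\ \ge\ 1-8\zeta .
$$

Thus $\zeta\ge(1-\sqrt{\omega_1})/8>0$. By (14), there is a rational $c>0$, depending only on $q$, such that $\Lambda_\ell(\nu)\ge q+2c$ for all $\ell$.

For each $\mathsf T$, compute an admissible $g$ with $C_\nu/\sqrt g\le c$. The blow-up $\mathbf A(\nu,g)$ has $\mathrm{Opt}=q$ if $\mathsf T$ halts. By Theorem 2, it has $\mathrm{Opt}\ge q+c$ otherwise. ∎
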